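\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}
\newtheorem{prob}{Problem}

\newcommand{\e}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\nrm}[1]{\|#1\|_\infty}

\begin{document}

\title{Network Identification from One Steady-State: Polynomial Time at Nearly Optimal Worst-Case Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharf and Zelazo showed that one constant input determines the unweighted graph of a network of known passive agents, provided all agents are excited and measured. For nonlinear agents, their method searches a table of all graphs. We replace the table by a polynomial-time algorithm in which each agent computes its own neighbors from the measured outputs. If the steady-states, the Lipschitz constants and the inverse slopes of the couplings are bounded, then $O(n^2)$ bits of each of the $n$ outputs suffice, and with high probability one random input serves all graphs. We then show that this precision is nearly necessary, already for identical linear agents. For every bounded input, there are two connected graphs whose outputs agree to $\Omega(n^2/\log n)$ bits, while counting gives only $\Omega(n)$. For a uniformly random input, the exact order is $n^2$. With $m$ inputs chosen in advance, for $m$ up to a small multiple of $n/\log n$, all of these bounds are divided by $m$.
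\end{abstract}

\section{Introduction}
In many multi-agent systems the individual units are well understood, while the links between them are hidden. Gene regulatory networks, neural circuits and power grids are typical examples. A natural way to expose the links is to hold the inputs constant and record the state at which the network settles \cite{Timme,TimmeCasadiego}. Such a method has three costs: the number of experiments, the accuracy of the measurements, and the computation that follows.

Sharf and Zelazo \cite{SZ18} brought the first cost down to one experiment. Building on maximal equilibrium-independent passivity (MEIP) \cite{BZA}, they proved that almost every constant input is an \emph{indication vector}, that is, an input for which no two graphs have the same steady-state output. For nonlinear agents, they recover the graph from a look-up table with $2^{\binom n2}$ entries. For linear time-invariant (LTI) agents with rational gains, they need only $O(n^3)$ arithmetic operations. The tolerable measurement error is governed by their \emph{separation index}, which they estimate from below, on the scale $2^{-n^2}$, for LTI agents and Gaussian inputs. Their later algorithm \cite{SZ23} runs in sub-cubic time for nonlinear agents and also estimates edge weights, but it needs about $n$ experiments. Limits on graph recovery from noisy linear measurements were derived by Li, Werner and Low \cite{LWL} using entropy. For one experiment, counting arguments of this kind only demand $\Omega(n)$ bits per agent.

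Lattice reduction is a classical tool for extracting many discrete unknowns from one accurate number. Lagarias and Odlyzko \cite{LO} and Frieze \cite{Frieze} used it for random subset sums. It has since been applied to regression from a single sample \cite{GZ,GKZ}, and to recovering a graph from unlabeled edge lengths on a line \cite{CGT}. Our algorithm follows their approach. The additional difficulty is that the coefficients of our subset sums are generated by the unknown graph, through a nonlinear equation.

We obtain the following results.
\begin{itemize}
\item[i)] For nonlinear networks with a regularity constant $\Gamma$ (Assumptions \ref{as.1} and \ref{as.2}), we recover the unweighted graph in polynomial time from $m\le n$ random inputs, using $O(n^2/m+n\log(n\Gamma))$ bits per measurement. The case $m=1$ removes the look-up table of \cite{SZ18}, and bounds the separation index of nonlinear networks.
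\item[ii)] For identical LTI agents and $m\le c_0n/\log n$, where $c_0>0$ is a constant, we prove that uniformly random inputs have separation index $2^{-\Theta(n^2/m)}$ with high probability. Thus, in the worst case over graphs, unlimited computation saves only a constant factor in bits.
\item[iii)] For the same agents and range of $m$, we prove that \emph{every} set of $m$ bounded inputs has separation index $2^{-\Omega(n^2/(m\log n))}$. Thus designing the inputs saves at most a logarithmic factor.
\end{itemize}
Most of the work lies in ii) and iii). To our knowledge, these are the first bounds of their kind that go beyond counting.

Section \ref{sec.back} collects background, and Section \ref{sec.prob} states the problems. The algorithm appears in Section \ref{sec.alg} and the impossibility results in Section \ref{sec.low}. Section \ref{sec.case} treats a neural network. A number-theoretic lemma is proved in the appendix.

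\paragraph*{Notations}
Graphs are simple and undirected, on the vertex set $\{1,\ldots,n\}$ with $n\ge2$. We write $j\sim i$ for adjacency and $L_\G$ for the Laplacian of $\G$. For both vectors and matrices, $\nrm{\cdot}$ is the largest absolute value of an entry. The standard basis vectors are $e_i$, and $z^\perp$ is the real hyperplane orthogonal to $z$. Logarithms are in base $2$.

\section{Diffusively-Coupled Networks and Lattices}\label{sec.back}
\subsection{The Steady-State Equation}
As in \cite{SZ18}, we study scalar agents governed by
\begin{align}\label{eq.sys}
\dot x_i=f_i(x_i)+\sum_{j\sim i}g_{ij}(y_j-y_i)+\mathrm w_i,\quad y_i=h_i(x_i).
\end{align}
The input $\mathrm w$ is constant, and the couplings $g_{ij}(s)=-g_{ji}(-s)$ are specified for all pairs. Let $k_i^{-1}(\mathrm y_i)$ be the constant input that holds the isolated $i$-th agent at the output $\mathrm y_i$. A steady-state output of \eqref{eq.sys} solves $F_\G(\mathrm y)=\mathrm w$, where
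\begin{align}\label{eq.ss}
F_\G(\mathrm y)_i=k_i^{-1}(\mathrm y_i)-\sum_{j\sim i}g_{ij}(\mathrm y_j-\mathrm y_i).
\end{align}
In \cite{SZ18}, convergence to such an output is obtained from \cite{BZA}, for output-strictly MEIP agents and increasing couplings.

\subsection{Tools from Geometry}
We use three published results. The dual of a lattice $\mathcal L$ consists of the vectors in its span that have integer inner products with all of $\mathcal L$. Distances in this subsection are Euclidean.

\begin{fact}[Babai \cite{Babai}, using \cite{LLL}]\label{f.babai}
Given a rational basis of a lattice of rank $d$ and a rational target, one can find in deterministic polynomial time a lattice point whose distance to the target is at most $2^{d/2}$ times the smallest possible.
\end{fact}
\begin{fact}[Banaszczyk \cite{Ban}]\label{f.ban}
If $\mathcal L$ has rank $d$ and all nonzero vectors of its dual have length at least $\kappa$, then every point in the span of $\mathcal L$ is within distance $d/\kappa$ of $\mathcal L$.
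\end{fact}
\begin{fact}[Ball \cite{Ball}]\label{f.ball}
Every hyperplane section of a unit cube has volume at most $\sqrt2$. In particular, if $w$ is uniform on $[-1,1]^d$ and $a\ne0$, the density of $a^Tw$ is at most $1/\|a\|_2$.
\end{fact}

\section{Motivation and Problem Formulation}\label{sec.prob}
For LTI agents, amplifying the input amplifies all output differences. Precision is therefore meaningful only relative to the input amplitude, and we take $\mathrm w\in[-1,1]^n$. We suppose that an integer $\Gamma\ge1$ and compact intervals $I_i\subseteq[-\Gamma,\Gamma]$ with the following properties are known.

\begin{assump}\label{as.1}
For every graph $\G$ and every $\mathrm w\in[-1,1]^n$, the output of \eqref{eq.sys} converges to a solution of $F_\G(\mathrm y)=\mathrm w$ in $\mathcal Y=I_1\times\cdots\times I_n$.
\end{assump}
\begin{assump}\label{as.2}
Each $k_i^{-1}$ is a $\Gamma$-Lipschitz function on $I_i$. On $I_j-I_i$, we have $|g_{ij}|\le\Gamma$ and $1/\Gamma\le g_{ij}'\le\Gamma$.
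\end{assump}

\begin{rem}
The networks of \cite{SZ18}, with output-strictly MEIP agents, smooth $k_i^{-1}$ and $g_{ij}$, and $g_{ij}'>0$, satisfy these assumptions for some $\Gamma$. Indeed, $F_\G$ is then continuous and strictly monotone, so its inverse is continuous by invariance of domain. The steady-states of all graphs under all inputs in $[-1,1]^n$ thus form a compact set. Only $\log\Gamma$ enters our bounds. Our assumptions also allow non-monotone $k_i^{-1}$ and multiple steady-states. They exclude networks made only of integrators, which do not settle under a generic input.
\end{rem}

The functions $k_i^{-1}$ and $g_{ij}$ are accessed by \emph{evaluations}. Given a rational $s$ and a precision $b$, an evaluation returns a multiple of $2^{-b}$ that is within $2^{-b}$ of the value of the function at $s$. If $s$ lies outside $I_i$, or $I_j-I_i$ respectively, it is first moved to the nearest endpoint.

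We allow $m$ experiments, whose inputs are the columns of $W\in[-1,1]^{n\times m}$. A \emph{response} of $\G$ to $W$ is a matrix $Y$ whose columns lie in $\mathcal Y$ and are mapped by $F_\G$ to the corresponding columns of $W$.

\begin{defn}
The \emph{separation index} $\e(W)$ is the infimum of $\nrm{Y-Y'}$ over all responses $Y,Y'$ of two different graphs to $W$.
\end{defn}
For $m=1$ this is the index of \cite{SZ18}, apart from the choice of norm. No method can identify every graph if the measurement error may exceed $\e(W)/2$.

\begin{prob}\label{p.1}
Reconstruct $\G$ in polynomial time from a finite-precision response, in particular when $m=1$.
\end{prob}
\begin{prob}\label{p.2}
Determine how large $\e(W)$ can be.
\end{prob}

\section{Network Detection Without Look-Up Tables}\label{sec.alg}
Fix an agent $i$, and let $a\in\{0,1\}^{n-1}$ be the indicator vector of its neighbors. Given a response $Y$, define for $s\le m$ and $j\ne i$
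\[
C_{sj}=g_{ij}(Y_{js}-Y_{is}),\qquad q_s=k_i^{-1}(Y_{is})-W_{is}.
\]
Equation \eqref{eq.ss} says that $Ca=q$. Suppose that agent $i$ knows $Y$ and its own inputs up to an error of $2^{-b}$ in each entry, as rationals with $O(b)$ bits. Put $\delta=3\Gamma2^{-b}$. The agent runs the following algorithm.
\begin{enumerate}
\item Using $nm$ evaluations, compute $\hat C$ and $\hat q$ with $\nrm{\hat C-C}\le\delta$ and $\nrm{\hat q-q}\le\delta$. This is possible by Assumption \ref{as.2}.
\item Apply Fact \ref{f.babai} to the lattice $\{(c,\hat Cc/\delta):c\in\Z^{n-1}\}$ and the target $(0,\hat q/\delta)$.
\item Output the first $n-1$ coordinates $\hat a$ of the result.
\end{enumerate}

\begin{thm}\label{thm.alg}
Let Assumptions \ref{as.1} and \ref{as.2} hold, let $1\le m\le n$ and $0<p<1$, and set
\begin{align}\label{eq.b}
b=\Big\lceil\frac{3n^2+\log(1/p)}{m}+(n+1)\log(8n\Gamma^2)\Big\rceil .
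\end{align}
Draw $W$ uniformly from $[-1,1]^{n\times m}$. With probability at least $1-p$, the algorithm returns the neighbors of every agent, for all graphs, all responses and all errors of size at most $2^{-b}$. In that event, $\e(W)\ge2^{-b}$. Apart from the evaluations, the number of bit operations is polynomial in $n$ and $b$.
\end{thm}
\begin{proof}
The lattice basis and the target have entries with $O(b)$ bits, so the running time follows from Fact \ref{f.babai}.

Suppose that agent $i$ errs, so that $c=\hat a-a\neq0$. Since $\nrm{\hat Ca-\hat q}\le n\delta$, the lattice point of $a$ is within distance $\sqrt{n-1+mn^2}\le n^2$ of the target. The lattice point of $c$ therefore has length at most $(2^{n/2}+1)n^2\le4^n$. Hence $\nrm c\le4^n$ and $\nrm{\hat Cc}\le4^n\delta$, which gives $\nrm{Cc}\le\eta$ for $\eta=n4^n\delta$. In other words, every column of $Y$ belongs to the compact set
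\[
Z_{i,c}=\Big\{\mathrm y\in\mathcal Y:\ \Big|\sum_{j\ne i}c_jg_{ij}(\mathrm y_j-\mathrm y_i)\Big|\le\eta\Big\},
\]
and every column of $W$ belongs to $F_\G(Z_{i,c})$.

We bound the volume of this image, making quantitative the null-set arguments of \cite{SZ18,SZ23}. Pick $j$ with $c_j\ne0$. As a function of $\mathrm y_j$ alone, the sum above is monotone, with slope at least $1/\Gamma$ in absolute value. By Fubini's theorem, $Z_{i,c}$ has volume at most $2\Gamma\eta(2\Gamma)^{n-1}$. The map $F_\G$ is $2n\Gamma$-Lipschitz in $\nrm\cdot$. Covering by cubes shows that it multiplies volumes by at most $(2n\Gamma)^n$. Thus one column of $W$ falls in $F_\G(Z_{i,c})$ with probability at most
\[
(2n\Gamma^2)^n\eta\le(8n\Gamma^2)^{n+1}2^{-b}\le\big(p\,2^{-3n^2}\big)^{1/m}.
\]
The columns are independent, and the number of triples $(\G,i,c)$ is at most $2^{\binom n2}n(2\cdot4^n+1)^{n-1}\le2^{3n^2}$. A union bound proves the first claim.

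Finally, if responses of two different graphs were closer than $2^{-b}$, one measurement would be admissible for both, and the algorithm would err on one of them.
\end{proof}

\begin{rem}
Once the outputs are broadcast, the agents work independently. Agent $i$ needs only $\Gamma$, its own inputs, its own model and its own couplings. No gain has to be rational. We do not claim a better operation count than the LTI algorithm of \cite{SZ18} or the multi-experiment algorithm of \cite{SZ23}.
\end{rem}

\section{Limits on Distinguishing Between Networks}\label{sec.low}
We now turn to Problem \ref{p.2}. Throughout this section, the network is
\begin{align}\label{eq.lti}
\dot x=-x-L_\G x+\mathrm w,\qquad y=x.
\end{align}
Its response is $X_\G W$, where $X_\G=(I+L_\G)^{-1}$. Inspecting the equation at a largest and at a smallest coordinate gives
\begin{align}\label{eq.max}
\nrm{X_\G\mathrm w}\le\nrm{\mathrm w}.
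\end{align}
The agents are output-strictly MEIP, and Assumptions \ref{as.1} and \ref{as.2} hold with $I_i=[-1,1]$ and $\Gamma=2$. Packing $2^{\binom n2}$ responses into $[-1,1]^{n\times m}$ shows only that $\log(1/\e(W))\ge\frac{n-1}{2m}-O(1)$. The truth is larger by a factor of almost $n$.

\begin{thm}\label{thm.low}
There is an absolute constant $c_0>0$ such that the following hold for the network \eqref{eq.lti}, for all sufficiently large $n$ and all $1\le m\le c_0n/\log n$.
\begin{itemize}
\item[i)] If $W$ is uniform on $[-1,1]^{n\times m}$, then $\e(W)\le2^{-c_0n^2/m}$ with probability tending to $1$ as $n\to\infty$.
\item[ii)] Every $W\in[-1,1]^{n\times m}$ has $\e(W)\le2^{-c_0n^2/(m\log n)}$.
\end{itemize}
Both bounds are witnessed by pairs of connected graphs.
\end{thm}

Taking $p=1/n$ in Theorem \ref{thm.alg} gives the bounds in the other direction.
\begin{cor}
In the setting of Theorem \ref{thm.low}, a uniformly random $W$ has $\e(W)=2^{-\Theta(n^2/m)}$ with probability tending to $1$, and
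\[
2^{-O(n^2/m)}\le\max_{\nrm W\le1}\e(W)\le2^{-\Omega(n^2/(m\log n))}.
\]
\end{cor}

The proof looks for graphs with $L_\HH-L_\G=vv^T$. Their responses are close whenever $X_\HH v$ is almost orthogonal to all columns of $W$. We first show that $X_\HH v$ can be prescribed exactly, up to scale, within a large family of integer vectors. We then find a suitable member of this family.

\subsection{Graphs with a Prescribed Steady-State}
\begin{defn}
A \emph{certificate} for a nonzero $z\in\Z^N$ consists of integer vectors $\beta_1,\ldots,\beta_{N-1}$ forming a basis of the real space $z^\perp$, and of real vectors
\[
\tilde\beta_k\in\beta_k+\mathrm{span}_\R(\beta_1,\ldots,\beta_{k-1}),
\]
called their \emph{shadows}. The \emph{load} of coordinate $i$ is $\omega_i=\sum_k|(\tilde\beta_k)_i|$. We call $z$ \emph{admissible} if it has a certificate with all loads at most $4$, and at least $N/4$ of its coordinates satisfy $|z_i|\ge\nrm z/2$.
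\end{defn}

A certificate lets us round a symmetric matrix without changing its action on $z$. The procedure is that of the nearest-plane method \cite{Babai}, applied to symmetric products.

\begin{lem}\label{lem.round}
Let $z\in\Z^N$ have greatest common divisor $1$ and a certificate with loads $\omega_i$. Let $M^*$ be a real symmetric matrix with $M^*z\in\Z^N$. Then there is a symmetric integer matrix $M$ with $Mz=M^*z$ and $|M_{ij}-M^*_{ij}|\le\omega_i\omega_j/2$ for all $i,j$.
\end{lem}
\begin{proof}
Put $q=M^*z$ and choose $a\in\Z^N$ with $a^Tz=1$. The symmetric integer matrix $M_0=aq^T+qa^T-(q^Tz)aa^T$ satisfies $M_0z=q$. Thus $M^*-M_0$ is symmetric and annihilates $z$. It is therefore a real combination of the matrices
\[
E_{kk}=\beta_k\beta_k^T,\qquad E_{kl}=\beta_k\beta_l^T+\beta_l\beta_k^T\quad(k<l).
\]
Define $\tilde E_{kl}$ in the same way from the shadows. Then $\tilde E_{kl}-E_{kl}$ is a combination of matrices $E_{k'l'}$ with $k'+l'<k+l$.

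Go through the pairs $k\le l$ in order of decreasing $k+l$. Write the current coefficient of $E_{kl}$ as $\nu_{kl}+\phi_{kl}$, with $\nu_{kl}\in\Z$ and $|\phi_{kl}|\le1/2$, and subtract $\nu_{kl}E_{kl}+\phi_{kl}\tilde E_{kl}$. This clears the coefficient and leaves the earlier ones at zero. In the end,
\[
M^*=\Big(M_0+\sum_{k\le l}\nu_{kl}E_{kl}\Big)+\sum_{k\le l}\phi_{kl}\tilde E_{kl}.
\]
Let $M$ be the matrix in parentheses. The claim follows from $E_{kl}z=0$ and $\sum_{k\le l}|(\tilde E_{kl})_{ij}|\le\omega_i\omega_j$.
\end{proof}

\begin{prop}\label{prop.real}
Let $n\ge8000N$. There is a matrix $P\in\Z^{n\times N}$, whose columns have disjoint supports and $\ell_1$-norm $3000$, with the following property. For every admissible $z\in\Z^N$ there are connected graphs $\G\ne\HH$ such that, for every $W$,
\[
\nrm{X_\G W-X_\HH W}\le\nrm{W^TPz}/\nrm z .
\]
\end{prop}
\begin{proof}
Label $1200N$ of the vertices by triples
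\[
(i,\sigma,a)\in\{1,\ldots,2N\}\times\{\pm1\}\times\Z/300\Z,
\]
and call the others \emph{ground vertices}. There are at least $6800N$ of them. Put $\hat z=(z,4z)\in\Z^{2N}$. Define $P$ by letting $u=Pz$ equal $\sigma\hat z_i$ at $(i,\sigma,a)$ and $0$ at ground vertices. The claim is invariant under scaling of $z$, so we may assume that $z$ has greatest common divisor $1$.

\emph{Step 1: a real matrix.} Let $\zeta=\nrm{\hat z}$ and
\[
S=\{i:|\hat z_i|>\zeta/4\},\qquad T=\{i:|\hat z_i|\ge\zeta/2\}.
\]
Then $T\subseteq S\subseteq\{N+1,\ldots,2N\}$ and $|T|\ge N/4$. Let $s_i=\sgn\hat z_i$ for $i\in S$, and $s_i=0$ otherwise. For $i\notin S$ and $j\in T$, set
\[
M^*_{ii}=132N,\qquad M^*_{ij}=M^*_{ji}=-\frac{132N\hat z_i}{|T|\,\hat z_j}.
\]
All other off-diagonal entries are zero. For $i\notin S$, we get $(M^*\hat z)_i=0$ and $\sum_{j\ne i}|M^*_{ij}|\le66N$. Every off-diagonal entry has absolute value at most $264$.

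Put $\lambda=1500N\zeta$, and choose the diagonal entries indexed by $S$ so that $M^*\hat z=\lambda s$. For $j\in S$, the entry $M^*_{jj}$ differs from $\lambda/|\hat z_j|$ by at most $528N$. Hence $972N\le M^*_{jj}\le6528N$.

\emph{Step 2: an integer matrix.} Extend the certificate of $z$ to one for $\hat z$ by appending the vectors $e_{N+i}-4e_i$, each being its own shadow. The loads are at most $8$ on the first $N$ coordinates, and equal $1$ on the others. Lemma \ref{lem.round} gives a symmetric integer matrix $M$ with $M\hat z=\lambda s$ and $\nrm{M-M^*}\le32$. In particular, $|M_{ij}|\le300$ for $i\ne j$. For distinct $i,j\in S$ the error is at most $1/2$, so $M_{ij}=0$.

Put $h=300|S|\le300N$ and
\[
d_i=M_{ii}-1-\sum_{j\ne i}|M_{ij}|-h|s_i|.
\]
For $i\notin S$ we have $d_i\ge132N-1-66N-64N\ge1$. For $i\in S$ we have $d_i\ge972N-33-600N-300N\ge1$. In both cases $d_i\le6560N$.

\emph{Step 3: a base graph.} Define $\G_0$ by three rules.
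\begin{itemize}
\item For $i<j$, all $\sigma,a$, and $1\le l\le|M_{ij}|$, join $(i,\sigma,a)$ to $(j,-\sigma\sgn M_{ij},a+l)$.
\item Join every $(i,\sigma,a)$ to the first $d_i$ ground vertices.
\item Join all ground vertices to one another.
\end{itemize}
This graph is simple and connected. At a ground vertex, $(I+L_{\G_0})u$ vanishes, because the contributions of the two signs cancel. The vertex $(i,\sigma,a)$ has degree $M_{ii}-1-h|s_i|$, and the values of $u$ at its neighbors sum to $-\sigma\sum_{j\ne i}M_{ij}\hat z_j$. Therefore
\begin{align}\label{eq.base}
\big((I+L_{\G_0})u\big)_{(i,\sigma,a)}=\lambda\sigma s_i-h|s_i|\sigma\hat z_i.
\end{align}

\emph{Step 4: the two graphs.} Let $v\in\R^n$ equal $\sigma s_i$ at $(i,\sigma,a)$ and $0$ at ground vertices. The sets $U_\pm$ on which $v=\pm1$ have $h$ elements each. By Step 2, $\G_0$ has no edge inside $U_+\cup U_-$. Obtain $\G$ from $\G_0$ by making each of $U_+$ and $U_-$ a clique. Obtain $\HH$ from $\G_0$ by adding all edges between $U_+$ and $U_-$. Comparing entries gives $L_\HH-L_\G=vv^T$.

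The values of $u$ on $U_+$ sum to some $\mu>0$, and those on $U_-$ sum to $-\mu$. At a vertex of $U_\pm$, the new edges of $\HH$ thus add $h\sigma\hat z_i\pm\mu$ to \eqref{eq.base}. It follows that $(I+L_\HH)u=(\lambda+\mu)v$, and so
\[
X_\G-X_\HH=X_\G vv^TX_\HH=\frac{(X_\G v)\,u^T}{\lambda+\mu}.
\]
We conclude using $\nrm{X_\G v}\le1$, from \eqref{eq.max}, and $\lambda\ge\nrm z$.
\end{proof}

Our admissible vectors will be built from
\[
\chi_\ell=(1,2,4,\ldots,2^{\ell-1},\underbrace{2^\ell,\ldots,2^\ell}_{\ell})\in\Z^{2\ell}.
\]
The \emph{chain relations} are $e_{i+1}-2e_i$ for $i\le\ell$, and $e_{i+1}-e_i$ for $\ell<i<2\ell$. They form a basis of $\chi_\ell^\perp$. Taken as their own shadows, they have loads at most $3$.

\subsection{Random Inputs}
\begin{proof}[Proof of Theorem \ref{thm.low}, part i)]
Let $K=\lfloor n/24000\rfloor$ and $N=3K$. For small $c_0$ we have $m\le K/(100\log K)$.

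If $c\in\Z^K$ and $\nrm c\le2^K$, then $z=(\chi_K,c)$ is admissible. Indeed, $K$ of its coordinates equal $\nrm z=2^K$. For a certificate, append to the chain relations the vectors $e_{2K+k}-c_ke_1$, with shadows $e_{2K+k}-c_k2^{-K}e_{K+k}$, for $k=1,\ldots,K$.

Take $P$ from Proposition \ref{prop.real}, and let $A\in\R^{K\times m}$ consist of the last $K$ rows of $P^TW$. Then $W^TPz=\theta+A^Tc$, where $\theta$ does not depend on $c$. The entries of $P^TW$ are independent, centered, and bounded by $3000$. So, for large $K$, we have $\nrm{A\xi}\le K\|\xi\|_2$ for all $\xi\in\R^m$. For fixed $\xi\neq0$, the entries of $A\xi$ are independent, with densities at most $1/\|\xi\|_2$ by Fact \ref{f.ball}.

Put $\kappa=2^{-K/2}$ and $\eta=2^{-K^2/(4m)}$. We claim that each of the following events has probability tending to $1$.
\begin{itemize}
\item[(a)] $\|\theta\|_2\le2^KK/40$.
\item[(b)] $\|A\xi\|_1\ge K\|\xi\|_2/20$ for all $\xi$.
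\item[(c)] There are no $q\in\Z^K\setminus\{0\}$ and $\xi$ with $\|\xi\|_2\le\kappa/\eta$ and $\nrm{q-A\xi}\le\kappa$.
\end{itemize}
For (a), use $\mathbb E\|\theta\|_2^2=O(4^KKm)$ and Markov's inequality.

For (b), fix a unit vector $\xi$. Each entry of $A\xi$ lies in $[-\frac18,\frac18]$ with probability at most $\frac14$. By Hoeffding's inequality, $\|A\xi\|_1\ge K/16$ except with probability $e^{-K/8}$. Take a union bound over a $K^{-2}$-net of the unit sphere, of size at most $(3K^2)^m\le e^{K/20}$. Moving to a nearest net point changes $\|A\xi\|_1$ by at most $1$, which proves (b).

For (c), take a $(\kappa/K)$-net of the ball of radius $\kappa/\eta$, of size at most $(3K/\eta)^m$. If (c) fails, some net point $\xi$ has $\nrm{q-A\xi}\le2\kappa$ with $q\ne0$, and hence $\|\xi\|_2\ge1/(2K)$. Fix a net point of at least this norm. At most $6K\|\xi\|_2$ integers lie within $2\kappa$ of the range of an entry of $A\xi$. So this entry is within $2\kappa$ of an integer with probability at most $24K\kappa$. Thus (c) fails with probability at most
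\[
(3K/\eta)^m(24K\kappa)^K=2^{-K^2/4+O(K\log K)}.
\]

Assume (a)--(c). The convex set $\{A^Tc:c\in\R^K,\ \nrm c\le2^{K-1}\}$ has support function $2^{K-1}\|A\xi\|_1$. By (a) and (b) it contains $-\theta$, say $-\theta=A^Tc^*$ with $\nrm{c^*}\le2^{K-1}$.

Consider the lattice $\{(c,A^Tc/\eta):c\in\Z^K\}$. If $(\alpha,\alpha')$ is a nonzero dual vector, then $\alpha+A\alpha'/\eta$ is a nonzero integer vector. By (c), the dual vector is longer than $\kappa$. Fact \ref{f.ban}, applied to the point $(c^*,A^Tc^*/\eta)$, gives $c\in\Z^K$ with
\[
\nrm{c-c^*}\le K/\kappa,\qquad\nrm{\theta+A^Tc}\le\eta K/\kappa.
\]
Since $K/\kappa\le2^{K-1}$, the vector $(\chi_K,c)$ is admissible. Proposition \ref{prop.real} yields $\e(W)\le\eta=2^{-\Omega(n^2/m)}$.
\end{proof}

\subsection{Arbitrary Inputs}
A designed input may violate (c), in which case the offset $\theta$ might not be removable. We therefore use vectors $z$ that depend linearly on an integer parameter $t$, with no offset. The certificate must then come from short integer relations among the entries of $t$. The next lemma, proved in the appendix, supplies them.

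\begin{lem}\label{lem.dio}
Let $K$ be a sufficiently large multiple of $4$, let $1\le m\le K/4$, and let $A\in[-1,1]^{K\times m}$. There is a nonzero $t\in\Z^K$ such that
\begin{itemize}
\item[i)] $\nrm{A^Tt}\le K^{1-K^2/(4m)}\nrm t$;
\item[ii)] at least $K/2$ coordinates satisfy $|t_k|\ge\nrm t/2$;
\item[iii)] the real space $t^\perp$ has a basis of integer vectors whose entries have absolute value at most $K^{160}$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm.low}, part ii)]
Let
\[
K=4\Big\lfloor\frac{n}{10^8\log n}\Big\rfloor,\quad\ell=\lceil161\log K\rceil,\quad N=2\ell K.
\]
Then $n\ge8000N$, and $m\le K/4$ for small $c_0$. Take $P$ from Proposition \ref{prop.real}. For $t\in\Z^K$, put $z(t)=(t_1\chi_\ell,\ldots,t_K\chi_\ell)$. As $\nrm{P^TW}\le3000$, there is $A\in[-1,1]^{K\times m}$ such that
\[
W^TPz(t)=6000\,\ell\,2^\ell A^Tt\quad\text{for all }t.
\]
Choose $t$ by Lemma \ref{lem.dio}. We check that $z=z(t)$ is admissible.

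We have $\nrm z=2^\ell\nrm t$, and at least $\ell K/2=N/4$ coordinates of $z$ have absolute value at least $\nrm z/2$. Start a certificate with the chain relations of the $K$ blocks. For each basis vector $r$ from part iii) of the lemma, append the vector that has $r_k$ in the first position of block $k$, for all $k$, and zeros elsewhere. We now have $N-1$ vectors in $z^\perp$. They are independent, because taking inner products with $\chi_\ell$ block by block annihilates the chain relations and sends each appended vector to its $r$.

As the shadow of an appended vector, take the vector with $2^{-\ell}r_k$ in the last position of block $k$. The two differ by a real combination of chain relations. These shadows add at most $K^{161}2^{-\ell}\le1$ to any load, so $z$ is admissible.

Proposition \ref{prop.real} now gives, for large $K$,
\[
\e(W)\le6000\,\ell\,K^{1-K^2/(4m)}\le K^{-K^2/(8m)},
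\]
where we used $K^2/(8m)\ge K/2$. The result follows from $K^2\log K=\Theta(n^2/\log n)$.
\end{proof}

\begin{rem}
Some restriction on $m$ is necessary. The identity $L_\HH-L_\G=(I+L_\G)(X_\G-X_\HH)(I+L_\HH)$ shows that $W=I$ has $\e(W)\ge1/(4n^2)$. Thus $n$ experiments need only $O(\log n)$ bits per measurement. By Theorem \ref{thm.low}, every design with at most $c_0n/\log n$ experiments needs at least $n$ bits.
\end{rem}

\begin{rem}
Like the notion of an indication vector, Theorem \ref{thm.low} concerns inputs that are fixed in advance and must separate all graphs. It does not cover adaptive experiments, or a single graph that is fixed before $W$ is drawn. We have not optimized the constants.
\end{rem}

\section{Case Study: Neural Network}\label{sec.case}
We compute the guarantees for the model simulated in \cite{SZ18},
\[
\dot V_i=-\frac{V_i}{\tau_i}+\frac1{10}\sum_{j\sim i}(\tanh V_j-\tanh V_i)+\mathrm w_i,
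\]
with $y_i=\tanh V_i$ and $\tau_i\in[\frac12,1]$. The Jacobian has nonnegative off-diagonal entries and column sums $-1/\tau_j\le-1$. The flow therefore contracts $\ell_1$-distances by $e^{-t}$, and converges to a unique steady-state. Inspecting the largest and the smallest voltage shows that $|V_i|\le1$ at this steady-state.

Here $k_i^{-1}(s)=\operatorname{artanh}(s)/\tau_i$ and $g_{ij}(s)=s/10$. Both assumptions hold for every $n$, with $I_i=[-0.8,0.8]$ and $\Gamma=10$. By Theorem \ref{thm.alg}, one experiment with
\[
b=\lceil3n^2+\log(1/p)+(n+1)\log(800n)\rceil
\]
suffices. Starting from $V=0$, the transient is at most $ne^{-t}$, so the experiment can be stopped after time $O(b)$. For $n=10$ and $p=2^{-20}$ we get $b=463$, and a table of $2^{45}$ graphs is replaced by ten lattice problems of rank nine. This accuracy is far beyond physical sensors. Theorem \ref{thm.low} shows that, already for \eqref{eq.lti}, nearly quadratic growth of $b$ is unavoidable if one experiment must separate all graphs.

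\section{Conclusion}
Under Lipschitz and slope bounds, one accurately measured steady-state reveals the unweighted graph of a nonlinear network in polynomial time. When all graphs must be separated, the network \eqref{eq.lti} shows that the precision we use is optimal up to a constant factor for uniformly random inputs, and up to a factor $O(\log n)$ among all bounded inputs. We leave open whether a designed input can gain this last factor, and how the separation index behaves for $m$ between $n/\log n$ and $n$.

\appendix
We prove Lemma \ref{lem.dio}. Part i) alone is Dirichlet's pigeonhole argument. To obtain parts ii) and iii) as well, we take a random combination of many such solutions.

\begin{proof}[Proof of Lemma \ref{lem.dio}]
Put $R=K^K$, $Q=K^{32}$ and $\eta=KR^{-K/(4m)}$, and define the norm
\[
\|x\|_*=\max\{\nrm x,\ \nrm{A^Tx}/\eta\}.
\]
Distances in Steps 1 and 2 refer to this norm.

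\emph{Step 1: a lattice of approximate solutions.} Fix any $K/4$ coordinates. There are more than $R^{K/4}$ vectors supported on them with entries in $\{0,\ldots,R\}$. Their images under $A^T$ lie in a cube of side $KR/2$. Divide each side into $\lfloor R^{K/(4m)}\rfloor$ equal parts. Two images fall in the same cell, whose side is at most $\eta R$. So these coordinates support a nonzero integer vector $x$ with $\|x\|_*\le R$.

Let $V$ be the real span of all integer vectors with $\|x\|_*\le R$, and let $d=\dim V$. Every subspace has a complementary coordinate subspace, so $d>3K/4$. Choose a basis $x_1,\ldots,x_d$ of $V$ among these vectors, and put $\Lambda=V\cap\Z^K$. By rounding coefficients, every point of $V$ is within $KR$ of $\Lambda$. By the Hermite normal form, $\Lambda$ has a $\Z$-basis $b_i=\sum_{j\le i}c_{ij}x_j$ with $|c_{ij}|\le1$, so that $\|b_i\|_*\le KR$. Since $\Lambda=V\cap\Z^K$, this basis extends to a basis of $\Z^K$. Hence, for every integer $q\ge2$, the map
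\begin{align}\label{eq.onto}
(\Z/q\Z)^K\to(\Z/q\Z)^d,\qquad r\mapsto(r^Tb_i)_{i\le d},
\end{align}
is surjective.

\emph{Step 2: a random solution.} The space $V_0=V\cap\ker A^T$ has dimension $d_0\ge K/2$. An extreme point $\xi_0$ of $V_0\cap[-1,1]^K$ has at least $d_0$ coordinates equal to $\pm1$.

Next, in a $K\times d_0$ basis matrix of $V_0$, choose a set $J$ of $d_0$ rows whose minor is largest in absolute value. By Cramer's rule, there are vectors $\xi_j\in V_0$, $j\in J$, with $\nrm{\xi_j}\le1$, such that $\xi_j$ agrees with $e_j$ on the coordinates in $J$.

Choose $f_j\in\Lambda$ within $KR$ of $R^2\xi_j$, so that $\|f_j\|_*\le2R^2$. Choose $t^*\in\Lambda$ within $KR$ of $12KR^5\xi_0$. Define
\[
t=t^*+\sum_{j\in J}\alpha_jf_j+\sum_{i\le d}\alpha_i'b_i,
\]
where all $\alpha_j,\alpha_i'$ are independent and uniform on $\{1,\ldots,R^3\}$. For every outcome,
\[
\|t-12KR^5\xi_0\|_*\le KR+2KR^5+K^2R^4\le3KR^5.
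\]
Therefore $\nrm t\le15KR^5$, at least $K/2$ coordinates have $|t_k|\ge9KR^5$, and $\nrm{A^Tt}\le3KR^5\eta$. Parts i) and ii) follow.

\emph{Step 3: few collisions.} Let $r=\rho-\rho'$, where $\rho,\rho'$ are uniform on $\{1,\ldots,Q\}^K$ and independent of each other and of $t$. We claim that
\begin{align}\label{eq.coll}
\PP(r^Tt=0)\le8Q/R^5.
\end{align}
The coordinates of $r$ are independent. Each takes a given value with probability at most $1/Q$, and a given residue modulo $q$ with probability at most $1/q+1/Q$. Put $\gamma(r)=\gcd(r^Tb_1,\ldots,r^Tb_d)$, with $\gcd(0,\ldots,0)=0$. Then $\gamma(r)\le K^2QR\le R^2$. We discard two unlikely events.

The first is that $|r^T\xi_j|<1$ for all $j\in J$. Given the coordinates of $r$ outside $J$, this leaves at most two values for each $r_j$, $j\in J$. Its probability is thus at most $(2/Q)^{K/2}\le R^{-5}$.

The second is that $\gamma(r)>Q$. In this case $\gamma(r)$ has a divisor $q\le R^2$ which is either a prime at least $\sqrt Q$, or lies in $[\sqrt Q,Q]$. Indeed, if all prime factors are below $\sqrt Q$, we multiply them until the product first reaches $\sqrt Q$. Fix such a $q$, and consider the probability that $r$ lies in the kernel of \eqref{eq.onto}.
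\begin{itemize}
\item If $q\le Q$, it is at most $q^{K-d}(2/q)^K$.
\item If $q$ is prime, then on the kernel some $d$ coordinates are determined modulo $q$ by the others. So it is at most $(1/q+1/Q)^d$.
\end{itemize}
Both bounds are at most $2^KQ^{-d/2}\le R^{-7}$. Summing over $q$ gives $\PP(\gamma(r)>Q)\le R^{-5}$.

Now fix $r$ outside both events, and $j\in J$ with $|r^T\xi_j|\ge1$. The integer $D=|r^Tf_j|$ is a multiple of $\gamma(r)$, and
\[
R^2/2\le R^2-K^2QR\le D\le2KQR^2\le R^3/K.
\]
The map $\alpha'\mapsto\sum_i\alpha_i'r^Tb_i$ sends $(\Z/D\Z)^d$ onto a subgroup of $\Z/D\Z$ of order $D/\gamma(r)$. Each residue vector of $\alpha'$ has probability at most $(1/D+R^{-3})^d\le3D^{-d}$. So the sum takes any given residue with probability at most $3\gamma(r)/D$.

Condition on all $\alpha_l$ with $l\ne j$. The equation $r^Tt=0$ prescribes this residue, regardless of $\alpha_j$. Given $\alpha'$, it then holds for at most one value of $\alpha_j$. Its probability is therefore at most $3Q/(DR^3)\le6Q/R^5$. Adding the two discarded events proves \eqref{eq.coll}.

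\emph{Step 4: short relations.} Fix an outcome $t$ for which \eqref{eq.coll} holds with the probability taken over $r$ alone. By the Cauchy--Schwarz inequality, the set
\[
\mathcal S=\{\rho^Tt:\rho\in\{1,\ldots,Q\}^K\}
\]
has at least $R^5/(8Q)$ elements. Put $\tau=\nrm t$, and renumber the coordinates so that $|t_K|=\tau$. Since $\mathcal S\subseteq[-KQ\tau,KQ\tau]$, each residue class modulo $\tau$ contains at most $3KQ$ elements of $\mathcal S$. The number of classes that meet $\mathcal S$ is thus at least
\[
\frac{R^5}{24KQ^2}\ge\frac{\tau}{360K^2Q^2}\ge\frac{\tau}{Q^3}.
\]
For each $k<K$, two of the sets $\mathcal S+2KQlt_k$, $l=0,\ldots,Q^3$, must then intersect modulo $\tau$. This gives an integer vector
\[
2KQl_ke_k+r^{(k)}+\nu_ke_K\in t^\perp
\]
with $1\le l_k\le Q^3$ and $\nrm{r^{(k)}}<Q$. Orthogonality to $t$ forces $|\nu_k|\le2KQ^4+KQ$. All entries of the vector are therefore at most $Q^5=K^{160}$ in absolute value. The first $K-1$ coordinates of these $K-1$ vectors form a strictly diagonally dominant matrix. So the vectors are independent, which proves part iii).
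\end{proof}

\end{document}
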